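# Why does outcome-nonrestrictive IV identification need binary combinations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goff (2024) characterizes the subgroup means and treatment effects that a finite-valued instrument identifies when potential outcomes are left unrestricted. The indicator of the subgroup must be a linear combination of counterfactual treatment indicators. I give a short proof of this characterization. If the condition fails, one null vector defines a population: its absolute values are the shares of the response types, and its signs are their outcomes. Negating the outcomes preserves the distribution of the data and reverses a nonzero parameter. The argument covers counterfactual means, treatment effects and interaction effects at once. Its only outside input is that the row space of a matrix is the orthogonal complement of its null space.

## 1 Introduction

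In the instrumental variables (IV) model of Imbens and Angrist (1994), ruling out defiers identifies the average treatment effect among compliers, however that effect varies across individuals. Goff (2024) calls identification of this kind *outcome-nonrestrictive*. For instruments and treatments with finite support, he determines exactly which assumptions on selection deliver it, and for which subgroups.

For a binary treatment, describe an individual by the function $g$ that gives her treatment $g(z)\in\{0,1\}$ at each instrument value $z\in\mathcal Z$. Describe a subgroup by its indicator $c(g)$. Goff's characterization then takes the following form.

**Result (binary treatment).** *Let $\mathcal Z$ be finite. If the average treatment effect in the subgroup is outcome-nonrestrictive identified, there are numbers $\alpha_z$ such that*

$$c(g)=\sum_{z}\alpha_z\,g(z)\quad\text{for every admissible } g. \tag{1}$$

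*They can be chosen to sum to zero if always-takers or never-takers are admissible. Conversely, (1) with $\sum_z\alpha_z=0$ implies outcome-nonrestrictive identification.*

Sufficiency is a one-line calculation, so the work lies in necessity. Goff starts from a population whose outcome distributions satisfy a regularity condition. He perturbs their distribution functions using a pseudoinverse, and then shows that a corrected and sufficiently small perturbation again yields distribution functions. A second argument passes from counterfactual means to treatment effects.

This paper replaces both arguments by a symmetry. When the condition fails, I write down a population whose parameter is nonzero but whose data look the same after the outcome is multiplied by $-1$. Potential outcomes in this population are deterministic functions of the response type, so there are no distribution functions to repair.

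Several earlier results are close to the theorem. Heckman and Pinto (2018, Theorem T-2 and Corollary C-1) determine when the linear equations linking latent and observed moments pin down a parameter. Their criterion concerns those equations, whereas non-identification requires two probability models that agree on the entire distribution of the data. Navjeevan, Pinto and Santos (2023, Corollary 4.4) give a necessary and sufficient condition for unconditional moments in a more general setting. Bai et al. (2026) describe identified sets for conditional parameters through nonnegative solutions of linear systems. Goff's is the only earlier proof I know of the necessity theorem for conditional means, and none of these results is used below.

The ingredients of the proof also have precedents. Duality between row spaces and null spaces underlies estimability in linear models, and Koch and Imai (2026) use it to study joint distributions of potential outcomes. Splitting a linear dependence into its positive and negative parts to obtain two equal mixtures is the device of Yakowitz and Spragins (1968). Setting the irrelevant potential outcomes to zero comes from Goff's proof of his Proposition 1. The contribution here is the construction in Eq. (4), which combines these ideas by using the outcome to label the two parts.

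Section 2 sets out the model. Section 3 proves sufficiency. Section 4 proves necessity and combines the two directions. Appendix A proves a supplementary proposition on which the main argument does not rely, and Appendix B compares the argument with earlier ones.

## 2 Defining the model and the identification concept

### 2.1 Notation and IV assumptions

The setting is that of Goff (2024), with the unit index suppressed. Treatments lie in a finite set $\mathcal T$, and the instrument $Z$ has support $\mathcal Z$. A *response type* is a function $g:\mathcal Z\to\mathcal T$. A *selection model* is a set $\mathcal G$ of admissible response types. A subgroup is given by a function $c:\mathcal G\to\{0,1\}$ that is not identically zero.

A *population* is a joint distribution of the instrument $Z$, a response type $G$, and real potential outcomes $(Y(t))_{t\in\mathcal T}$. Fix a nonempty family $\mathscr P_Z$ of instrument distributions. The *model* consists of all populations such that:

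1. $Z$ has a distribution in $\mathscr P_Z$ and is independent of $(G,(Y(t))_{t\in\mathcal T})$;
2. $G\in\mathcal G$ almost surely, and $P(c(G)=1)>0$;
3. each $Y(t)$ is integrable.

An admissible type may have probability zero. The researcher observes the distribution of $(Y,T,Z)$, where $T=G(Z)$ and $Y=Y(T)$.

### 2.2 Target parameters

The counterfactual mean of the subgroup under treatment $t$ is

$$\mu_c^t=\mathbb E[Y(t)\mid c(G)=1]=\frac{\mathbb E[c(G)\,Y(t)]}{\mathbb E[c(G)]}.$$

I consider any fixed linear combination

$$\theta=\sum_{t\in\mathcal T}\rho_t\,\mu_c^t .$$

This includes a single mean $\mu_c^t$, a treatment effect $\mu_c^{t'}-\mu_c^t$, and interaction effects among several treatments.

**Definition 1.** A parameter is *outcome-nonrestrictive identified* if it takes the same value in any two populations in the model that generate the same distribution of $(Y,T,Z)$.

## 3 Identification through binary combinations

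Suppose that for a treatment $t$ there are coefficients $\alpha_z$, only finitely many of them nonzero, such that

$$c(g)=\sum_z\alpha_z\,\mathbf 1(g(z)=t)\quad\text{for all } g\in\mathcal G. \tag{2}$$

Goff calls such a pair $(t,\alpha)$ a *binary combination*. His sufficiency calculation is already short, and I include it for completeness. For $f(y)=1$ or $f(y)=y$, independence and (2) give

$$\sum_z\alpha_z\,\mathbb E[f(Y)\mathbf 1(T=t)\mid Z=z]=\sum_z\alpha_z\,\mathbb E[f(Y(t))\mathbf 1(G(z)=t)]=\mathbb E[c(G)f(Y(t))]. \tag{3}$$

The two choices of $f$ yield the denominator and the numerator of $\mu_c^t$, which proves the following.

**Theorem 1.** *Under (2), both $P(c(G)=1)$ and $\mu_c^t$ are outcome-nonrestrictive identified. Specifically,*

$$\mu_c^t=\frac{\sum_z\alpha_z\,\mathbb E[Y\mathbf 1(T=t)\mid Z=z]}{\sum_z\alpha_z\,P(T=t\mid Z=z)},$$

*and the denominator equals $P(c(G)=1)$.*

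*Note:* When $\mathcal Z$ is finite, each support point has positive probability, so the data determine these conditional moments. Eq. (3) also holds for arbitrary $\mathcal Z$. In that case I follow Goff in treating the distribution of $(Y,T)$ given $Z=z$, meaning that of $(Y(G(z)),G(z))$, as known at the finitely many points used.

## 4 Necessity with discrete instruments

Now let $\mathcal Z$ be finite, so that $\mathcal G$ is finite and $c$ is a vector in $\mathbb R^{\mathcal G}$. Define the $|\mathcal Z|\times|\mathcal G|$ matrix $A^{[t]}$ by

$$A^{[t]}_{zg}=\mathbf 1(g(z)=t).$$

Then (2) has a solution exactly when $c$ lies in the row space $rs(A^{[t]})$.

### 4.1 A proof by change of sign

**Theorem 2.** *Let $\mathcal Z$ and $\mathcal T$ be finite. If $\theta$ is outcome-nonrestrictive identified, then $c\in rs(A^{[t]})$ for every $t$ with $\rho_t\neq0$.*

*Proof.* Suppose that $\rho_t\ne0$ and $c\notin rs(A^{[t]})$. The row space is the orthogonal complement of the null space, so some $v\in\mathbb R^{\mathcal G}$ satisfies $A^{[t]}v=0$ and $c'v\neq0$. Scale $v$ so that $\sum_g|v_g|=1$. Define a population by

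$$P(G=g)=|v_g|,\qquad Y(t)=\operatorname{sign}(v_G),\qquad Y(s)=0\ \text{ for } s\neq t, \tag{4}$$

with $Z$ drawn independently from any distribution in $\mathscr P_Z$. Since $|v_g|\operatorname{sign}(v_g)=v_g$,

$$\mathbb E[c(G)Y(t)]=c'v\neq0, \tag{5}$$

$$\mathbb E[Y\,\mathbf 1(T=t,Z=z)]=P(Z=z)\,(A^{[t]}v)_z=0\quad\text{for every } z. \tag{6}$$

By (5), $P(c(G)=1)>0$. So the population is in the model, and $\theta=\rho_t\,c'v/P(c(G)=1)\neq0$.

On each event $\{T=t,Z=z\}$ we have $Y=\pm1$, and (6) says that the two signs are equally likely there. Outside these events $Y=0$. Hence $(-Y,T,Z)$ has the same distribution as $(Y,T,Z)$.

Negating all potential outcomes therefore gives a second population in the model, with the same observable distribution and with parameter $-\theta\neq\theta$. So $\theta$ is not outcome-nonrestrictive identified. ∎

#### Example selection model: a binary instrument with defiers allowed

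Let $\mathcal Z=\mathcal T=\{0,1\}$, admit all four types, and consider the average treatment effect among compliers. With $t=1$, the proof can use the following vector $v$.

| | never-taker | complier | defier | always-taker |
|---|:-:|:-:|:-:|:-:|
| $A^{[1]}$, row $z=0$ | 0 | 0 | 1 | 1 |
| $A^{[1]}$, row $z=1$ | 0 | 1 | 0 | 1 |
| $c$ | 0 | 1 | 0 | 0 |
| $v$ | 0 | $1/3$ | $1/3$ | $-1/3$ |

Population (4) has equal shares of compliers, defiers and always-takers. Their treated outcomes are $1$, $1$ and $-1$, and all untreated outcomes are zero. At either instrument value, half of the treated have outcome $1$ and half have outcome $-1$. This remains true after a change of sign, while the complier effect goes from $1$ to $-1$.

### 4.2 Summary: the two directions together

**Corollary 1.** *For finite $\mathcal Z$ and $\mathcal T$, the following are equivalent:*

- *(i) $\theta$ is outcome-nonrestrictive identified;*
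- *(ii) $c\in rs(A^{[t]})$ whenever $\rho_t\neq0$;*
- *(iii) $\mu_c^t$ is outcome-nonrestrictive identified whenever $\rho_t\ne0$.*

*Proof.* Theorem 2 gives (i)⇒(ii), Theorem 1 gives (ii)⇒(iii), and linearity gives (iii)⇒(i). ∎

For $\theta=\mu_c^t$, the implication (i)⇒(ii) is Goff's Theorem 2. The equivalence of (i) and (iii) is the finite-instrument case of his Proposition 1, including its extension to more than two treatments. In particular, $\mu_c^{t'}-\mu_c^t$ with $t'\ne t$ is outcome-nonrestrictive identified exactly when $c\in rs(A^{[t]})\cap rs(A^{[t']})$.

*Proof of the Result in Section 1.* By Corollary 1, $\mu_c^1-\mu_c^0$ is outcome-nonrestrictive identified if and only if some $\alpha$ and $\beta$ satisfy

$$c(g)=\sum_z\alpha_z\,g(z)=\sum_z\beta_z\,(1-g(z))\quad\text{for all } g\in\mathcal G. \tag{7}$$

This implies (1). Evaluating (7) at an always-taker, $g\equiv1$, gives $\sum_z\alpha_z=0$. Evaluating it at a never-taker, $g\equiv0$, gives $\sum_z\beta_z=0$, and then $-\beta$ solves (1) and sums to zero. Conversely, if $\alpha$ solves (1) and sums to zero, then (7) holds with $\beta=-\alpha$. ∎

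*Remark:* Goff also considers subgroups $\{c(G,Z)=1\}$ that depend on the instrument. By independence, the mean of $Y(t)$ in such a subgroup is $\mathbb E[\bar c(G)Y(t)]/\mathbb E[\bar c(G)]$, where $\bar c(g)=\sum_zP(Z=z)\,c(g,z)$. Both proofs apply to the nonnegative vector $\bar c$, with $\mathbb E[\bar c(G)]$ in place of $P(c(G)=1)$. So Corollary 1 extends to these subgroups, with (ii) required of $\bar c$ for each distribution in $\mathscr P_Z$.

### 4.3 Non-identification in other populations

One counterexample is all that Theorem 2 requires. Still, population (4) has discrete outcomes and may omit some types, and one may ask whether the failure depends on these features. It does not.

**Proposition 1.** *Let $\mathcal Z$ and $\mathcal T$ be finite, $\rho_t\neq0$ and $c\notin rs(A^{[t]})$. Consider any population in the model such that*

$$P(Y(t)\in B,\ G=g)\ \ge\ \varepsilon F(B)\quad\text{for all } g\in\mathcal G\text{ and Borel sets } B, \tag{8}$$

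*where $\varepsilon>0$ and $F$ is a probability distribution other than a point mass. Then every value in an open interval around its $\theta$ is attained by an observationally equivalent population in the model. These populations can be chosen to preserve the type probabilities and the support of each potential outcome within each type.*

The proof is in Appendix A. Condition (8) holds, for instance, when $G$ is uniform on $\mathcal G$ and the potential outcomes are drawn from $F$ independently of $G$. Theorem 2 thus remains true if every admissible type must have positive probability, or if outcomes are confined to a given set with at least two points.

## 5 Conclusion

A subgroup indicator either lies in the row space of $A^{[t]}$ or has a nonzero inner product with some null vector. In the first case, its coefficients give a Wald-type formula for the subgroup mean. In the second, the null vector defines a population whose data cannot reveal even the sign of that mean. These two cases are the whole of Goff's characterization.

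## Appendix A Proof of Proposition 1

Like Goff's argument, this proof perturbs the outcome distributions while holding the type probabilities fixed. It does so directly along the vector $v$ from the proof of Theorem 2, which satisfies $|v_g|\le1$.

Write $m_g(B)=P(Y(t)\in B,\ G=g)$. By (8), $F$ has a finite first moment. Since $F$ is not a point mass, we can choose $y_0$ with $q:=F((y_0,\infty))\in(0,1)$. Put $h(y)=\mathbf 1(y>y_0)-q$. Then $|h|\le1$, $\int h\,dF=0$, and

$$\kappa:=\int y\,h(y)\,dF(y)=\int(y-y_0)\,h(y)\,dF(y)>0,$$

because the last integrand is nonnegative everywhere and positive for $y>y_0$.

For $|\lambda|<\varepsilon$, define

$$m_g^\lambda(B)=m_g(B)+\lambda v_g\int_Bh\,dF .$$

The added term vanishes for $B=\mathbb R$. By (8), its absolute value is at most $(|\lambda|/\varepsilon)\,m_g(B)$. Hence $m_g^\lambda$ is a nonnegative measure with the same total mass and the same null sets as $m_g$. It has a finite first moment because $m_g^\lambda\le2m_g$.

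Keep the joint distribution of $Z$, $G$ and $(Y(s))_{s\neq t}$. Given these variables, with $G=g$, draw $Y(t)$ from $m_g^\lambda/P(G=g)$; the denominator is at least $\varepsilon$ by (8). The resulting population is in the model, and it has the original type probabilities and supports.

The probability of $\{Y\in B,\,T=s,\,Z=z\}$ is unchanged for $s\neq t$. For $s=t$ it equals

$$P(Z=z)\sum_gA^{[t]}_{zg}\,m_g^\lambda(B),$$

which does not depend on $\lambda$ because $A^{[t]}v=0$. Meanwhile $\theta$ changes by $\lambda\,\kappa\,\rho_t\,c'v/P(c(G)=1)$, a nonzero multiple of $\lambda$. Letting $\lambda$ range over $(-\varepsilon,\varepsilon)$ gives the interval. ∎

## Appendix B Relationship to Goff (2024) and Navjeevan, Pinto and Santos (2023)

Goff's proof of necessity, in his Appendices A.1 and A.2, has six steps. The table shows what becomes of each.

| Step in Goff (2024) | In the proof of Theorem 2 above |
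|---|---|
| Reduce to a matrix of full row rank (his Lemma 1). | Rank plays no role. |
| Build candidate distribution functions from a Moore–Penrose inverse, with a separate case for types that never take $t$. | One null vector handles all types. |
| Add a correction that restores the mass of each type. | A change of sign leaves $G$ untouched. |
| Mix with the original distribution, and prove monotonicity from a regularity condition (REG) and a bound on the mixing weight. | The numbers $\lvert v_g\rvert$ are already probabilities. |
| Show that the parameter moves for some regular starting population. | Eq. (5). |
| Reduce treatment effects to means by a separate argument. | The same population serves for every $\rho$ with $\rho_t\ne0$. |

Goff's construction also aims to exhibit non-identification at particular regular populations, and Proposition 1 recovers this. Condition REG bounds the increments of each type's outcome distribution function between two positive multiples, $\underline L$ and $\bar L$, of those of a reference type. Suppose all types have positive probability and the reference distribution is not a point mass. Then the lower bound alone implies (8), with $F$ the reference distribution and $\varepsilon=\underline L\min_gP(G=g)$.

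Goff's Appendix B explains why Corollary 4.4 of Navjeevan, Pinto and Santos does not by itself give necessity for $\mu_c^t$. That corollary concerns moments such as $\mathbb E[c(G)Y(t)]$, and a ratio could be identified even when its numerator and denominator are not. The change of sign removes this possibility, since it negates the numerator and fixes the denominator.
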